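# Restless Bandits That Restart When Left Unplayed: An Approximation Scheme and the Exact Guarantee of the Whittle Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless bandits in which an unplayed arm returns to a fixed state, as in the multi-state partially observable model of Meshram and Kaza. The arms may all be different, and their dynamics under play are arbitrary. Our main result is an approximation scheme for any number of arms and plays. Its cost is polynomial in the numbers of hidden states and signals, and quasi-polynomial in the number of arms and the effective horizon. A variant runs in polynomial time when the number of hidden states is fixed. We also determine what the Whittle index guarantees at discount factor $\beta$. With one play, an optimal policy alternates between two arms, and the worst-case ratio of the index policy to the optimum is exactly $1/(1+\beta^2)$. With two or more plays, this ratio is $O(\sqrt{1-\beta})$, although every arm is indexable.

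## I. Introduction

In a restless bandit, a decision maker plays $M$ of $N$ Markov arms in each slot, and unplayed arms also change state. The general problem is PSPACE-hard [3]. The usual heuristic is the index policy of Whittle [2]. It is asymptotically optimal under an attractor condition [4], but indexability alone does not ensure good performance [5]. Partial observability adds a second difficulty, because each arm then has a high-dimensional belief state.

Meshram and Kaza [1] introduced three multi-state partially observable models. In their Models 2 and 3, an unplayed arm restarts from a fixed state. They studied indexability and proposed Monte Carlo rollouts. In their experiments on both models, the index policy earned less than the myopic policy. This leaves two questions. How much can the index policy lose? Can simulation produce a nearly optimal policy for the whole bandit?

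Related work on restarts and multi-state beliefs concerns indexability, thresholds and index computation [6]–[10]. Approximation guarantees are known for other classes. They include constant factors for two-state feedback and monotone bandits [11] and for irrevocable bandits [12], and an approximation scheme for recharging bandits [13]. General simulation planners do not depend on the size of the state space, but the exponents in their bounds grow at least linearly with the effective horizon [14], [15]. Faster methods exist for a single stopping problem [16], and they apply to the Gittins index [17]. We know of no earlier approximation scheme for a class of partially observable restless bandits with multiple plays and an unrestricted number of hidden states.

In this paper we answer both questions for Model 2, with any number of plays. Theorem 1 solves the one-play problem. Theorems 2 and 3 give the exact guarantee of the index policy for one play and show that no constant guarantee survives a second play. Theorem 4, the main result, is the approximation scheme. We make no assumption of stochastic ordering, mixing or attraction.

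The scheme rests on two structural facts. First, the bandit can be split at random into independent bandits with a bounded number of plays each. Second, a nearly optimal policy needs to inspect an arm only polylogarithmically many times between restarts. For the first fact we adapt the virtual arms of [18] and the random discarding used for reusable resources in [19]. For the second we adapt time stretching from scheduling [20]. The final planning step builds on sparse sampling and reusable trees [14], [21].

Section II describes the model. Section III gives the structural and index results, and Section IV gives the scheme. Section V contains the examples and Section VI concludes. Longer proofs are in the Appendix.

## II. Model Description

Arm $i\in\{1,\dots,N\}$ has a Borel state space, a restart state $e_i$, a transition kernel $P_i$ and a measurable reward $r_i$ with values in $[0,1]$. It starts at $e_i$.

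In slot $t=0,1,\dots$ the decision maker plays a set $S_t$ of at most $M$ arms, where $1\le M\le N$. A played arm in state $x$ earns $r_i(x)$ and moves according to $P_i(x,\cdot)$, independently of the other arms. An unplayed arm earns nothing and is at $e_i$ in the next slot. For $0<\beta<1$, put $H=1/(1-\beta)$ and

$$V^*=\sup_\phi \mathrm E_\phi\sum_{t\ge0}\beta^t\sum_{i\in S_t}r_i(X_{t,i}).$$

Policies may randomize. A stationary deterministic optimal policy exists.

**Hidden Markov arms.** In Model 2 of [1], an arm has $n$ hidden states and $K$ signals, with transition probabilities $p_{sj}$ and signal probabilities $q_{sk}$. Its state in our sense is the belief $\pi$. A play earns $\sum_s\pi(s)r(s)$ and produces signal $k$ with probability $\sigma(k\mid\pi)=\sum_s\pi(s)q_{sk}$. The new belief is

$$\pi'(j)=\frac{\sum_s\pi(s)q_{sk}p_{sj}}{\sigma(k\mid\pi)}.$$

One transition can be simulated in $O(n^2+nK)$ arithmetic operations. Model 3 is the special case in which a play also leads to a fixed state.

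**Runs.** A *run* is a maximal interval of consecutive plays of one arm. Its *age* is the number of plays made so far. Each run follows an independent trajectory $X_0=e_i,X_1,\dots$ of $P_i$. We may regard this trajectory as drawn when the run begins and revealed as the run proceeds.

The model in [1] requires the budget to be used in full. The next lemma is proved in Appendix A.

**Lemma 1.** *If $N\ge2M$, any policy can be converted into one that plays exactly $M$ arms in every slot and earns at least as much.*

The model in [1] also allows a passive reward $r_i^0(x)\in[0,1]$. Condition $r_i^0(X_{t+1,i})$ on slot $t$ and sum over $t$. The total value is then $H\sum_ir_i^0(e_i)$ plus the value with no passive rewards and with play rewards

$$\tilde r_i=r_i-r_i^0+\beta\,[P_ir_i^0-r_i^0(e_i)]\in[-2,2].$$

With exactly $M$ plays, we may replace $\tilde r_i$ by $(\tilde r_i+2)/4$. Thus, for $N\ge 2M$, Theorem 1 covers passive rewards, and Theorem 4 covers them with additive error $4(\varepsilon MH+\delta)$. Our multiplicative guarantees refer to zero passive reward, as in the Model 2 experiment of [1].

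### A. A single-armed bandit and preliminaries

We drop the arm label. For a trajectory of $P$ from $x$, define

$$h(x,\gamma)=\sup_{\tau\ge1}\mathrm E_x\sum_{t<\tau}\beta^t\,(r(X_t)-\gamma),\qquad h(\gamma)=h(e,\gamma),$$

where $\tau$ is a stopping time, possibly infinite. For $\gamma\le\gamma'$,

$$\gamma'-\gamma\le h(x,\gamma)-h(x,\gamma')\le H(\gamma'-\gamma).\tag{1}$$

The unique zero $G(x)$ of $h(x,\cdot)$ is the Gittins index [22]. By dynamic programming, the supremum is attained by the first $t\ge1$ with $G(X_t)\le\gamma$. It is also attained by the first $t\ge1$ with $G(X_t)<\gamma$.

Let $u_i(\lambda)$ be the optimal value of arm $i$ alone, started at $e_i$, when each play is charged $\lambda$. Charging for play is equivalent to subsidizing passivity. Lagrangian relaxation gives

$$V^*\le MH\lambda+\sum_iu_i(\lambda),\qquad\lambda\ge0.\tag{2}$$

## III. Structural Results and Indexability

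### A. Structural properties

Put $f_i(g)=g+(1-\beta)h_i(g)$.

**Theorem 1 (Two arms suffice for one play).** *Let $M=1$ and $N\ge2$. The equations*

$$g_i=f_i\big(\max_{j\ne i}g_j\big),\qquad i=1,\dots,N,\tag{3}$$

*have a unique solution. Number the arms so that $g_1\ge g_2\ge\cdots$. Then $V^*=Hg_1$, and it is optimal to alternate runs of arms 1 and 2, beginning with arm 1. A run of arm 1 ends at the first positive age with $G_1\le g_2$. A run of arm 2 ends at the first positive age with $G_2\le g_1$.*

*Proof.* We have

$$f_i(g)=\sup_{\tau\ge1}\mathrm E\Big[(1-\beta)\sum_{t<\tau}\beta^tr_i(X_t)+\beta^\tau g\Big].$$

Hence the right side of (3) is a $\beta$-contraction in the maximum norm.

By Lemma 1 we may forbid idle slots. Let $v_i$ be the optimal value when the first play must be arm $i$. When that run ends, a different arm $j$ starts from $e_j$, and arm $i$ restarts in the same slot. The best continuation value is therefore $\max_{j\ne i}v_j$, whatever the history. So $(1-\beta)v$ solves (3).

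The stated rules attain the suprema in the first two equations. With these rules fixed, the two equations are the evaluation equations of the alternating policy, and they have a unique solution. $\square$

For any $M$, a constant fraction of $V^*$ is available without sharing plays between arms.

**Proposition 1.** *Choose the $M$ arms with the largest $u_i(0)$, and control each optimally on its own. This earns at least $V^*/(1+\beta)$.*

*Proof.* Let $\lambda\ge0$. If $u_i(\lambda)>0$, an optimal stationary policy plays at $e_i$. It then plays in slot 0 and never rests twice in a row, so its discounted number of plays is at least $1/(1-\beta^2)$. Thus
$$u_i(\lambda)\le\big(u_i(0)-\lambda/(1-\beta^2)\big)^+.$$
Order the $u_i(0)$ decreasingly and take $\lambda=(1-\beta^2)u_M(0)$ in (2). This gives $V^*\le\sum_{i\le M}u_i(0)+\beta Mu_M(0)$. $\square$

### B. Indexability and Whittle index

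Indexability under restarts is known [6], as is the connection between restarts and the Gittins index [23]. We need the following explicit form.

**Lemma 2.** *Let $\psi(\gamma)=\gamma-\beta h(\gamma)^+$. Every arm is indexable, with Whittle index $W(x)=\psi(G(x))$. Moreover, $W(e)=G(e)$ and $u(\lambda)=H\,h(\psi^{-1}(\lambda))^+$.*

*Proof.* Write $u=u(\lambda)$ and $\gamma=\lambda+\beta(1-\beta)u$. Resting has value $\beta u$ in every state. Playing at $x$ has value

$$\sup_{\tau\ge1}\mathrm E_x\Big[\sum_{t<\tau}\beta^t(r(X_t)-\lambda)+\beta^{\tau+1}u\Big]=\beta u+h(x,\gamma).$$

At $x=e$ this gives $(1-\beta)u=h(\gamma)^+$, so $\lambda=\psi(\gamma)$. By (1), $\psi$ is a strictly increasing bijection of $\mathbb R$. Resting at $x$ is optimal exactly when $G(x)\le\gamma$, that is, when $\psi(G(x))\le\lambda$. Finally, $h(G(e))=0$ gives $W(e)=G(e)$. $\square$

The index policy plays the $M$ arms of largest index, with ties broken by a fixed order of the arms. Let $V^W$ be its value.

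**Theorem 2 (Exact guarantee for one play).** *If $M=1$ and $N\ge2$, then*

$$V^W\ge\frac{V^*}{1+\beta^2}.$$

*For every $\beta$, the constant is best possible, even for three two-state arms of Model 3.*

The index policy also alternates between two arms, but its pair and its thresholds can differ from those of Theorem 1. We compare its value with (2), taking the second largest restart index as the charge. The proof is in Appendix B, and Example 1 shows tightness.

**Theorem 3 (Failure for multiple plays).** *For every $M\ge2$ and every $\beta$, there is an instance with deterministic finite-state arms such that $V^*>0$ and*

$$V^W\le200\sqrt{1-\beta}\;V^*.$$

The construction is Example 2. In view of Proposition 1, the index policy can be arbitrarily worse than a fixed assignment of plays to arms.

## IV. Monte Carlo Policy for Any Number of Plays

Fix $\varepsilon,\delta\in(0,1)$ and put $\Lambda=1+\ln(NH/\delta)$. Let $m$ be the least integer $m\ge2$ with $(1+\sqrt{\ln m})/\sqrt m\le\varepsilon/2$. Then $m=O(\varepsilon^{-2}\log(2/\varepsilon))$.

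A *simulator call* takes an arm $i$ and a state $x$, and returns $r_i(x)$ and a sample from $P_i(x,\cdot)$. Cost counts simulator calls and arithmetic operations. Values are averaged over the randomness of the algorithm, and all implied constants are absolute.

**Theorem 4 (Approximation scheme).** *The following hold for all $N$, $M$ and $\beta$.*

*(a) For arbitrary arms given by simulators, a policy of value at least $(1-\varepsilon)V^*-\delta$ can be run at total cost*
$$\exp\big(O(m\Lambda^3/\varepsilon)\big).$$
*For hidden Markov arms, $n$ and $K$ enter only through a factor $O(n^2+nK)$.*

*(b) For hidden Markov arms, a policy with the same guarantee can be computed at cost $(nKNH/\delta)^{O(nm)}$.*

*(c) For fully observed arms with at most $n$ states each, a policy of value at least $(1-\varepsilon)V^*$ can be computed by linear programs of total size $(nN)^{O(m)}$.*

The proof has three steps.

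### A. Splitting the bandit

Write $M=m_1+\dots+m_k$ with integers $m_g\ge m$. Assign each arm independently to group $g$ with probability $m_g/M$. Let $V_g^*$ be the optimal value of group $g$ alone, with budget $m_g$.

**Lemma 3 (Splitting).**

$$\mathrm E\sum_gV_g^*\ge\Big(1-\frac{1+\sqrt{\ln m}}{\sqrt m}\Big)V^*.$$

Each arm follows a private simulation of the optimal policy. When its group is crowded, it waits at its restart state and skips a whole run. An admitted run is never interrupted, so the bound does not depend on the lengths of runs. The optimal policy appears only in this analysis; the algorithm just draws the groups. The proof is in Appendix C.

### B. Inspecting an arm rarely

Set $T=\lceil H\Lambda\rceil$ and $q=\lceil T/(\varepsilon H)\rceil$. Define the *checkpoint ages*

$$a_0=0,\qquad a_{j+1}=a_j+1+\lfloor a_j/q\rfloor.$$

We have $a_1=1$ and $a_{j+1}\ge(1+1/q)a_j$. Hence the number $D$ of checkpoints below $2T$ satisfies

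$$D\le2+2q\ln(2T)=O(\Lambda^2/\varepsilon).\tag{4}$$

A *checkpoint policy* acts for $2T$ slots. It sees the trajectory of each run, including its rewards, only up to the last checkpoint that the run has reached. It may start and end runs in any slot.

**Lemma 4 (Checkpoints).** *Some checkpoint policy has value at least $(1-\varepsilon)V^*-\delta$.*

*Proof.* We execute an optimal stationary policy on a virtual clock $s=0,\dots,T-1$. Virtual step $s$ is carried out in real slot $s+\lfloor s/q\rfloor$. The extra real slot after every $q$-th step repeats the preceding set of arms. This takes at most $2T$ slots.

A repetition neither starts nor ends a run, so real and virtual runs correspond one to one. Let each virtual run read the trajectory of its real run, one state per virtual play. These trajectories are independent and have the correct laws. The virtual system therefore has the law of the optimally controlled system.

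Consider a decision at which a run has virtual age $\alpha\ge1$. At least $\lfloor\alpha/q\rfloor$ of its plays have been repeated. If $a_j<\alpha\le a_{j+1}$, its real age is at least

$$\alpha+\lfloor\alpha/q\rfloor\ge a_j+1+\lfloor a_j/q\rfloor=a_{j+1}.$$

So the state $X_\alpha$ that the virtual policy needs has already been seen. The real policy is thus a checkpoint policy.

Each real run starts at most $\lfloor T/q\rfloor$ slots later than its virtual run. It collects the same rewards, followed possibly by further nonnegative rewards. We have $\beta^{\lfloor T/q\rfloor}\ge1-T/(qH)\ge1-\varepsilon$. Finally, truncation at virtual time $T$ loses at most $MH\beta^T\le\delta$. $\square$

### C. Planning with reused trees

A *block* is the part of a trajectory between two consecutive checkpoints. A *configuration* lists the arms in a run, with the age of each and its state at the last checkpoint.

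Given what a checkpoint policy has seen, the unfinished blocks are independent trajectories from these states. Configurations therefore form a Markov decision process (MDP) with horizon $2T$. Its optimal value is the best value of a checkpoint policy.

A search tree for this MDP would have depth $2T$. We instead sample trees of depth at most $D$ for each arm separately, and reuse one tree for all future runs of that arm.

> **Algorithm 1: one decision, with tree width $w$**
>
> 1. For every arm, create a root at checkpoint 0 with state $e_i$. For every arm now in a run, create a second root at its last checkpoint, with the state seen there.
> 2. Give each node whose checkpoint is below $2T$ exactly $w$ children. Each child carries an independent block simulated from the state of the node. The child's state is the last state of its block.
> 3. Form the finite MDP in which the unfinished block of each played arm is that of a uniformly random child of its current node, independently across arms. An arm moves to that child only on reaching its next checkpoint. Every new run of arm $i$ starts at the first root of arm $i$.
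> 4. Solve this MDP by backward induction from slot $2T$, and play an optimal set for the current configuration.

**Lemma 5.** *There is a width $w=(NH/\delta)^{O(1)}$ such that applying Algorithm 1 afresh in slots $0,\dots,2T-1$ earns within $\delta$ of the best checkpoint policy. The total cost is $\exp(O(MD\Lambda))$.*

Reuse creates dependence across time. However, each single Bellman backup involves trees of distinct arms, and this is enough for concentration. The proof is in Appendix D.

*Proof of Theorem 4.* If $M<2m$, keep all arms in one group. Otherwise split them into groups with budgets $m\le m_g<2m$. By Lemma 3, the group optima sum to at least $(1-\varepsilon/2)V^*$ in expectation. There are at most $N$ groups.

(a) Apply Lemmas 4 and 5 to each group, with parameters $\varepsilon/2$ and $\delta/(2N)$. In these lemmas $N$ is needed only as an upper bound on the numbers of arms and plays. The total value is at least
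$$(1-\varepsilon/2)^2V^*-\delta\ge(1-\varepsilon)V^*-\delta.$$
The cost follows from (4).

(b) Consider one group. The value of a fixed signal-dependent policy is affine in each belief and lies in $[0,NH]$. The optimal values and action values are therefore $NH$-Lipschitz in each belief, in the $\ell_1$ norm.

Take a grid of $(2n/\kappa)^{O(n)}$ beliefs that contains the restart beliefs and is within $\kappa$ of every belief. Round each posterior to this grid. Rounding changes a Bellman backup of the true value function by at most $N^2H\kappa$. Value iteration in the rounded MDP thus gives the true action values within $O(N^2H^2\kappa)$.

The policy tracks the exact beliefs and acts greedily for these estimates at the nearest grid points. It loses $O(N^2H^3\kappa)$, which we make at most $\delta/N$ by the choice of $\kappa$. Fewer than $2m$ arms of the group are away from their restart states at any time. This gives the stated cost.

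(c) For the same reason, each group is an MDP with $(nN)^{O(m)}$ states and actions. Solve it exactly by linear programming. $\square$

## V. Examples and Discussion

We describe a deterministic arm by its rewards at ages $0,1,2,\dots$

**Example 1 (Tightness in Theorem 2).** Let $0<b<1$ and $0<c<\beta b$, and take

$$A=(1,0,0,\dots),\qquad B=(0,b,b,\dots),\qquad C=(c,0,0,\dots).$$

These are two-state arms of Model 3. Their restart indices are $1$, $\beta b$ and $c$. By Lemma 2, after a play $A$ has index $-\beta$ and $B$ has index $b$.

The index policy therefore plays $A,B,A,B,\dots$ and earns $1/(1-\beta^2)$. The myopic policy plays $A,C,A,C,\dots$ and earns $(1+\beta c)/(1-\beta^2)$. Letting $b\uparrow1$ and $c\uparrow\beta$ proves tightness.

So the advantage of the myopic policy observed in [1] can occur with exact indices. In our model its largest possible size is a factor $1+\beta^2$.

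**Example 2 (Proof of Theorem 3).** Put $\eta=1-\beta$. The claim is trivial unless $\eta\le1/400$, which we assume. Let

$$L=\lfloor\eta^{-1/2}\rfloor,\qquad c=5L\eta\le\tfrac14,\qquad\rho=\frac{(\beta+2c)\beta^{1-L}}{1+\beta}.$$

We use three types of arm:

- $A$ pays 1 at age 0, nothing at ages $1,\dots,L-1$, and $\rho$ at all later ages.
- $B$ pays $4c$ at ages $0,\dots,L-2$, and nothing later.
- $C$ pays $4c$ at age 1, and nothing at other ages.

Since $\beta^{1-L}\le1+2L\eta$ and $\beta+2c\le2$, we have

$$2c\le(\beta+2c)\beta^{1-a}-\beta<3c,\qquad1\le a\le L.\tag{5}$$

Taking $a=L$ shows that $\rho<1$.

At age $a\in\{1,\dots,L\}$, arm $A$ has Gittins index $\rho\beta^{L-a}$. Also $h_A(\gamma)=1-\gamma$ for $\gamma\ge\rho\beta^{L-1}$. By Lemma 2, its Whittle index is 1 at age 0 and is the middle term of (5) at age $a$.

Arm $B$ has index $4c$ up to age $L-2$, and a negative index afterwards. Arm $C$ has index $4c\beta/(1+\beta)<2c$ at age 0, index $4c$ at age 1, and a negative index afterwards.

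Take $M=2$ and one arm of each type. By induction on $t$, the index policy plays as follows.

| Slot | Arms played |
|---|---|
| $t=kL-1$, $k\ge1$ | $A,C$ |
| $t=kL$, $k\ge1$ | $B,C$ |
| all other $t$ | $A,B$ |

Thus $A$ is always restarted before it pays $\rho$.

For general $M$, take $\lfloor M/2\rfloor$ copies of this triple. If $M$ is odd, add one arm with constant reward $4c$. That arm is always played, because the unplayed type always has index below $4c$. The copies move together and follow the table.

Per triple, including the extra arm, the index policy earns at most

$$\frac1{1-\beta^L}+12cH\le\Big(\frac2L+60L\eta\Big)H\le64\sqrt\eta\,H.$$

Playing every $A$ forever earns at least $\rho\beta^LH\ge\beta^2H/(1+\beta)\ge H/3$ per triple. This proves Theorem 3. $\square$

Every played arm in this example has a positive index. Refusing to play arms of negative index therefore does not help.

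**Example 3 (The restart is needed).** Theorem 4(a) is unlikely to extend to Model 1 of [1], which has no restart. We use the clause encoding of [24].

Given a 3-CNF formula with $v$ variables, let one arm hide a uniformly random clause, a clock and a flag. Its signals are uninformative. The first $v$ actions assign the variables, and the flag records whether the clause is satisfied. Afterwards, each play pays the flag.

With $H=2v$, the optimal value is $\beta^vH\ge v$ times the largest satisfiable fraction of clauses. It is NP-hard to distinguish fraction 1 from fraction at most $0.9$ [25]. Such an extension would therefore place NP in randomized quasi-polynomial time.

## VI. Concluding Remarks

When unplayed arms restart, the whole bandit can be controlled nearly optimally, at a cost that depends on the hidden state space only through simulation. The Whittle index policy has the sharp guarantee $1/(1+\beta^2)$ for one play, and no guarantee uniform in $\beta$ for more plays.

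The exponents in Theorem 4 are large, and we do not claim that Algorithm 1 is practical as it stands. We have not determined whether part (a) can be made polynomial in $N$, $H$ and $1/\delta$ for fixed $\varepsilon$.

## Appendix

### A. Proof of Lemma 1

Let $S_t$ be the set requested by the given policy, and put $R_{-1}=\emptyset$. Form the played set $R_t$ by adding to $S_t$ exactly $M-|S_t|$ arms outside $R_{t-1}\cup S_t$, chosen in a fixed order. At least $N-M-|S_t|\ge M-|S_t|$ such arms exist.

When a requested run ends, its arm is not added in that slot, so it restarts. When a requested run begins in slot $t$, its arm is either at the restart state or began a real run in slot $t-1$. In the second case, report that real trajectory to the given policy with a delay of one slot.

The given policy sees nothing else about the added arms, so its observations have their original law. Each of its rewards is collected on time or one slot early, and all other rewards are nonnegative. $\square$

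### B. Proof of Theorem 2

Write $w_i=W_i(e_i)\ge0$. Number the arms in the order in which the policy ranks their restart states. If $w_1=0$, then (2) and Lemma 2 give $V^*=0$. Otherwise scale the rewards so that $w_1=1$. Below we use only that rewards are bounded and nonnegative.

The policy alternates runs of arms 1 and 2. For $i=1,2$, let $\tau_i$ be the length of a run and $R_i$ its expected discounted reward. Put

$$L_i=\mathrm E\sum_{t<\tau_i}\beta^t\ge1,\qquad b_i=\mathrm E\beta^{\tau_i}=1-(1-\beta)L_i\le\beta.$$

*Arm 1.* It competes with the index $w_2$. Hence $\tau_1$ attains $h_1(\gamma)$, where $\gamma=\psi_1^{-1}(w_2)\le1$. Write $z=h_1(\gamma)\ge0$. Then $\gamma=w_2+\beta z$, and

$$R_1=\gamma L_1+z=w_2L_1+z(L_1+b_1).\tag{6}$$

Since $h_1(1)=0$, we have $R_1\le L_1$. By (1) we also have $z\ge1-\gamma$, that is,

$$(1+\beta)z\ge1-w_2.\tag{7}$$

*Arm 2.* It competes with the index 1, and $\psi_2(1)=1$. Hence $\tau_2$ attains $h_2(1)$. Write $h_2(1)=-d$, so that $R_2=L_2-d$. We have $d\ge0$ because $w_2\le1$. We have $d\le1$ because a single play has nonnegative reward.

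By (1), $1-w_2\le d\le H(1-w_2)$. Thus $y=w_2-1+d$ satisfies

$$0\le y\le\beta d\le\beta,\qquad y\le w_2.\tag{8}$$

*Comparison.* Successive runs are independent, and $1-b_1b_2=(1-\beta)(L_1+b_1L_2)$. Therefore

$$
\begin{aligned}
(1-\beta)V^W&=\frac{R_1+b_1R_2}{L_1+b_1L_2}=1-\frac{L_1-R_1+b_1d}{L_1+b_1L_2}\\
&\ge\frac{R_1+b_1(1-d)}{L_1+b_1}=w_2+z-\frac{b_1y}{L_1+b_1}\\
&\ge w_2+z-\frac{\beta y}{1+\beta}.
\end{aligned}
$$

The second line uses $L_2\ge1$ and (6). The third uses $b_1/L_1\le\beta$.

Put $U=w_2+z$. At charge $\lambda=w_2$, Lemma 2 gives $u_1=Hz$ and $u_i=0$ for $i\ge2$. So (2) gives $(1-\beta)V^*\le U$. By (7) and (8), $(1+\beta)U\ge1+\beta w_2\ge1+\beta y$. Hence

$$\frac{V^W}{V^*}\ge1-\frac{\beta y}{(1+\beta)U}\ge\frac1{1+\beta y}\ge\frac1{1+\beta^2}.\qquad\square$$

### C. Proof of Lemma 3

Put $\theta=\sqrt{(\ln m)/m}$, and retain each arm independently with probability $1-\theta$. For each arm $i$, run a separate virtual copy of the whole bandit under an optimal stationary policy. Let $A_i(t)$ indicate that arm $i$ is played in slot $t$ in copy $i$.

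Suppose a run of arm $i$ begins in copy $i$ in slot $t$, and that $i$ belongs to group $g$. *Admit* this run if $i$ is retained and fewer than $m_g$ other retained arms $j$ of the group have $A_j(t)=1$.

An admitted run is played on the real arm until it ends in copy $i$, and the real arm supplies its trajectory. This is possible because the real arm is at $e_i$ when the run begins. All other virtual trajectories are simulated. Each group needs only the copies of its own arms, so this defines a policy for each group.

The source of a trajectory is chosen before any of that trajectory is revealed, and both sources have the same law. The copies are therefore independent of each other, of the grouping and of the retention choices. Each has the law of the optimally controlled bandit. In particular, $\sum_i\mathrm EA_i(t)\le M$ for every $t$.

*Feasibility.* Among the admitted runs of group $g$ that are active in some slot, take one that started last. When it started, all the others were active in their own copies. There are thus at most $m_g-1$ others.

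*Value.* Condition on the whole of copy $i$, and on $i$ being retained in group $g$. The count in the admission test at slot $t$ is a sum of independent indicators. Its mean is at most $(1-\theta)(m_g/M)M=(1-\theta)m_g$. By the Chernoff bound, the count reaches $m_g$ with probability at most

$$\big(e^{\theta}(1-\theta)\big)^{m_g}\le e^{-\theta^2m_g/2}\le m^{-1/2}.$$

Given copy $i$, each run of arm $i$ is therefore admitted with probability at least $(1-\theta)(1-m^{-1/2})\ge1-\theta-m^{-1/2}$.

Rewards are nonnegative, and the expected rewards of arm $i$ in copy $i$ sum over $i$ to $V^*$. The group policies thus earn at least $(1-\theta-m^{-1/2})V^*$ in expectation, and the optimal group policies earn no less. $\square$

### D. Proof of Lemma 5

Let $J_t$ and $Q_t$ be the optimal value and action value of the configuration MDP, with $J_{2T}=0$. For a configuration $\xi$ and a set $S$,

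$$Q_t(\xi,S)=\mathrm E\,\Phi\big((B_i)_{i\in S}\big).$$

Here the $B_i$ are the independent unfinished blocks of the played arms. The function $\Phi\in[0,MH]$ is the reward of the slot plus $\beta J_{t+1}$ at the next configuration.

Consider one call of Algorithm 1. Identify a configuration of the sampled MDP by its arms, their ages and the addresses of their nodes. The set of triples (slot, sampled configuration, action) is then nonrandom. An age determines a checkpoint, and each arm has at most $2w^D$ nodes at that checkpoint. The number of triples is therefore at most

$$\Xi=2T\,(1+4NTw^D)^M(N+1)^M.$$

Fix a triple, and condition on the states of the current nodes of the arms in $S$. These nodes lie in different trees. Their $|S|w$ child blocks are thus independent and have the correct laws.

Let $\bar\Phi$ be the average of $\Phi$ over all $w^{|S|}$ choices of children. The function $\Phi$ is defined from the true $J_{t+1}$, which does not depend on the samples. Hence $\bar\Phi$ has conditional mean $Q_t(\xi,S)$. Replacing one block changes $\bar\Phi$ by at most $MH/w$.

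We use the bounded differences inequality [26]. If changing the $j$-th of several independent inputs changes a function by at most $c_j$, then the function deviates from its mean by more than $\kappa$ with probability at most $2\exp(-2\kappa^2/\sum_jc_j^2)$. It follows that $|\bar\Phi-Q_t|\le\kappa$ for all triples, except with probability

$$2\,\Xi\exp\Big(-\frac{2\kappa^2w}{M^3H^2}\Big).\tag{9}$$

Take $\kappa=\delta/(3H^2)$. We have $\ln\Xi=O(MD\ln(2NTw))$, with $M\le N$ and $D\le2T$. So a width $w$ polynomial in $NH/\delta$ makes (9) at most $\kappa/(MH)$.

Let $\hat J_t$ and $\hat Q_t$ be the optimal values in the sampled MDP. Outside the exceptional event,

$$\max|\hat Q_t-Q_t|\le\kappa+\beta\max|\hat J_{t+1}-J_{t+1}|,$$

where the maxima range over sampled configurations and actions. Backward induction gives $|\hat Q_t-Q_t|\le H\kappa$.

At the current configuration $\xi$, the chosen set $S$ therefore satisfies

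$$\mathrm E\,[J_t(\xi)-Q_t(\xi,S)]\le2H\kappa+\kappa\le3H\kappa.$$

Each call uses fresh samples, so this holds conditionally on the past. The total loss is the expected discounted sum of these differences, which is at most $3H^2\kappa=\delta$.

There are $2T$ calls. Each builds at most $2N$ trees with $O(Dw^D)$ blocks of length $O(T)$, and performs at most $\Xi$ backups of at most $w^M$ terms. The total cost is $\exp(O(MD\Lambda))$. $\square$
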